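\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[A threshold for stabilization by memory]{Global solutions that exponential memory does not stabilize: the focusing cubic biharmonic Schr\"odinger equation on symmetric domains of $\R^4$}
\author{Claude}
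\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the focusing cubic biharmonic Schr\"odinger equation on a smooth bounded domain of $\R^4$, with Dirichlet--Neumann boundary conditions and one of three infinite memory terms with exponential kernel. A strong solution whose initial energy is at most half the ground state mass is global, and its energy tends to zero. When the domain is symmetric about one of its points, this threshold is sharp even among global solutions. We construct global solutions, smooth in time and with energy arbitrarily close to the threshold, whose energy does not tend to zero. They escape the damping by concentrating in infinite time at an explicit rate. Thus the stabilization theorem known for the linear equation does not extend to all global solutions of the cubic equation.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setting}
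The equation
\begin{equation}\label{4nls}
i\partial_ty+\Delta y-\Delta^2y+|y|^2y=0
\end{equation}
goes back to Karpman and Shagalov \cite{K,KS}, who used the bilaplacian as a higher-order correction in models of self-focusing. It conserves the $L^2$ norm. Capistrano-Filho, de Jesus and Gonzalez Martinez \cite{CJG} damped its linear part by an infinite memory term. They proved that the energy then tends to zero on every smooth bounded domain, in every dimension, and they left the cubic equation as an open problem.

We consider that problem in dimension four. Let $\Omega\subset\R^4$ be a bounded domain with smooth boundary $\Gamma$, and let $j\in\{0,1,2\}$. The system is
\begin{equation}\label{sys}
\begin{cases}
\displaystyle i\partial_ty+\Delta y-\Delta^2y+|y|^2y+(-1)^ji\int_0^\infty f(s)\Delta^jy(t-s)\,ds=0&\text{in }\Omega\times\R_+,\\
y=\nabla y=0&\text{on }\Gamma\times\R_+,\\
y(x,-t)=y_0(x,t)&\text{in }\Omega\times\R_+.
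\end{cases}
\end{equation}
Throughout we use the first model kernel of \cite{CJG}, for which that paper obtains its best decay rates.

\begin{assumption}\label{A1}
$f(s)=ae^{-bs}$ for some $a,b>0$.
\end{assumption}

Put $g=-f'$ and $\eta^t(s)=\int_{t-s}^ty(\tau)\,d\tau$. Write $\|\cdot\|$ for the $L^2$ norm, and $|u|_0=\|u\|$, $|u|_1=\|\nabla u\|$, $|u|_2=\|\Delta u\|$. The energy of \cite{CJG} is
\[
E_j(t)=\frac12\Big(\|y(t)\|^2+\int_0^\infty g(s)\,|\eta^t(s)|_j^2\,ds\Big).
\]
A focusing equation may have solutions that cease to exist in finite time. We therefore ask the stabilization question in the following form.

\begin{problem}\label{P1}
Does $E_j(t)\to0$ for every regular solution of \eqref{sys} that exists for all $t\ge0$?
\end{problem}

\begin{problem}\label{P2}
If not, up to which level of the initial energy does the memory stabilize the equation?
\end{problem}

\subsection{Historical background}
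History variables such as $\eta^t$ were introduced by Dafermos \cite{Daf}. Cavalcanti, Domingos Cavalcanti, Guesmia and Sep\'ulveda \cite{CDGS} used them to prove decay for linear second-order Schr\"odinger equations with memory. The fourth-order result of \cite{CJG} says, under Assumption \ref{A1}, that every solution of the linear version of \eqref{sys} satisfies $E_j(t)\to0$. Moreover $E_j(t)=O(t^{-k})$ if the datum lies in the domain of the $(2k+2)$-th power of the generator, that is, if the solution is $C^{2k+2}$ in time with values in the energy space.

Without damping, dimension four is mass-critical for \eqref{4nls}. On $\R^4$, solutions below the ground state mass are global \cite{FIP}. Boulenger and Lenzmann \cite{BL} proved that radial solutions with negative Hamiltonian blow up in finite time. Bonheure, Casteras, Gou and Jeanjean \cite{BCGJ} showed that standing waves exist only above the critical mass, that the ground states among them concentrate as the mass decreases to the critical value, and that the radial ground states are unstable by blow-up. These waves are the starting point of our construction.

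For the second-order mass-critical equation with a frictional term $i\gamma y$, $\gamma>0$, Darwich \cite{Dar} constructed solutions that blow up in finite time. With friction, however, the mass of every global solution decays exponentially, so Problem \ref{P1} does not arise.

\subsection{Notations}
Let $A=\Delta^2-\Delta$, with domain $X=H^4(\Omega)\cap H_0^2(\Omega)$, and let $B=(-\Delta)^j$. We use both
\[
\langle u,v\rangle=\operatorname{Re}\int u\bar v\,dx\qquad\text{and}\qquad(u,v)=\int uv\,dx .
\]
For $u\in X$ we have $|u|_j^2=\langle Bu,u\rangle$, and $|u|_j$ is equivalent to $\|A^{j/4}u\|$. The letters $c,C$ denote positive constants that may change from line to line.

Histories $y_0$ are bounded continuous functions from $\R_+$ to $X$. A \emph{strong solution} on $[0,t_1)$ is a solution of \eqref{sys} in $C((-\infty,t_1);X)\cap C^1([0,t_1);L^2)$. With $z(t)=\int_0^\infty e^{-bs}y(t-s)\,ds$, the equation reads
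\begin{equation}\label{yz}
y_t=-iAy+i|y|^2y-aBz,\qquad z_t=y-bz.
\end{equation}
The operator $T=A^{-1}B$ is bounded on $X$. It also satisfies $\|Tu\|\le C\|u\|$, because $\langle Tu,v\rangle=\langle u,BA^{-1}v\rangle$. In the variable $u=y-iaTz$, the system \eqref{yz} becomes
\begin{equation}\label{uz}
u_t=-iAu+i|y|^2y-iaT(y-bz),\qquad z_t=y-bz,\qquad y=u+iaTz .
\end{equation}
Here the memory is a bounded perturbation for all three values of $j$.

Let $M_*$ be the largest constant such that
\begin{equation}\label{GN}
\|u\|_{L^4}^4\le\frac{2}{M_*}\|u\|^2\|\Delta u\|^2,\qquad u\in H^2(\R^4).
\end{equation}
By \cite[Appendix A]{BL}, equality holds for a real radial function $Q\neq0$ solving $\Delta^2Q+Q=Q^3$. We fix such a \emph{ground state}. The Pohozaev identities give $\|Q\|^2=\|\Delta Q\|^2=M_*$ and $\|Q\|_{L^4}^4=2M_*$. Norms of $Q$ are taken on $\R^4$. The kernel of $(\Delta^2+1)^{-1}$ decays exponentially, and the usual bootstrap shows that $Q$ is a Schwartz function.

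\subsection{Main result}
The second part of the theorem needs a symmetry, which balls and ellipsoids have after a translation.

\begin{assumption}\label{A2}
$0\in\Omega$ and $-\Omega=\Omega$.
\end{assumption}

\begin{theorem}\label{main}
Let $\Omega\subset\R^4$ be a smooth bounded domain, let $j\in\{0,1,2\}$, and let Assumption \ref{A1} hold.
\begin{itemize}
\item[a)] If $E_j(0)\le M_*/2$, the strong solution of \eqref{sys} is global and $E_j(t)\to0$.
\item[b)] Let Assumption \ref{A2} hold too. For every $\delta>0$ there is a global solution $y\in C^\infty(\R;X)$ of \eqref{sys}, with compactly supported history, such that
\[
E_j(0)<\frac{M_*}2+\delta\qquad\text{and}\qquad\lim_{t\to\infty}E_j(t)=\frac{M_*}{2}.
\]
There are real functions $\theta(t)$ and $\lambda(t)$ such that, as $t\to\infty$,
\begin{equation}\label{profile}
y(t)=e^{i\theta}\lambda^2Q(\lambda\,\cdot)+\varrho(t),\qquad\|\varrho\|+\lambda^{-4}\|\varrho\|_{H^4(\Omega)}=O(\lambda^{-2}),
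\end{equation}
and
\begin{equation}\label{rate}
\lambda(t)^{6-2j}\sim4(3-j)\,ab\,\frac{|Q|_j^2}{|Q|_1^2}\;t .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[i.] Under Assumptions \ref{A1} and \ref{A2}, the answer to Problem \ref{P1} is no, and the answer to Problem \ref{P2} is $M_*/2$. By \cite{CJG}, a linear solution with the regularity in b) decays faster than every power of $t$.
\item[ii.] The solutions in b) blow up in infinite time. The norm $\|\Delta y(t)\|$ grows like $t^{1/3}$, $t^{1/2}$, $t$ for $j=0,1,2$, and $|y(t)|^2$ converges weakly to $M_*$ times the Dirac mass at the origin.
\item[iii.] We do not treat other kernels, other dimensions or the defocusing sign. Assumption \ref{A2} serves only to remove the translation modes of $Q$.
\end{itemize}
\end{remark}

\subsection{Novelty and structure of the work}
The mechanism behind b) is the following. A standing wave of \eqref{4nls} of width $1/\lambda$ has frequency $\lambda^4$ and mass close to $M_*+\frac12|Q|_1^2\lambda^{-2}$. The excess over $M_*$ is due to the Laplacian. The memory averages out fast oscillations, and removes mass from such a wave only at the rate $2ab|Q|_j^2\lambda^{2j-8}$. A wave that loses mass and stays on the branch must become narrower, and it is then damped even less. The balance
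\[
\frac{d}{dt}\Big(\frac12|Q|_1^2\lambda^{-2}\Big)=-2ab|Q|_j^2\lambda^{2j-8}
\]
gives \eqref{rate}. So the memory itself drives the concentration.

The difficulty is to find an exact solution that follows the branch forever. The waves have growing and decaying modes with rates of order $\lambda^3$, and the damped modes grow exponentially in backward time. We cannot correct an approximate solution with a polynomially small error by integrating in either time direction. We therefore build one with error $O(e^{-c\theta})$, where $\theta=\int\lambda^4dt$, and show that the linearized flow grows more slowly than $e^{\gamma\theta}$ for every $\gamma>0$.

Several tools are borrowed. Formal balance laws of the kind above are classical in modulation theory \cite{FP}. Exponential accuracy through iteration on shrinking complex domains is due to Neishtadt \cite{N}; see also \cite{GL}. We combine it with an exact integration of the hyperbolic pair. The treatment of the generalized kernel follows Weinstein \cite{W}, and integration from the singular time follows Merle \cite{M} and, on domains, \cite{BGT}. We also need the nondegeneracy of $Q$ among even functions. The results of \cite{P} concern positive solutions and do not cover $Q$, so we include a proof based on a Birman--Schwinger trace bound \cite{S}.

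Section \ref{S2} contains the lemmas and Section \ref{S3} the proof of Theorem \ref{main}. Local well-posedness is proved in Appendix \ref{App}.

\section{Auxiliary results}\label{S2}

We begin with the dissipation law.

\begin{lemma}\label{Lmass}
For a strong solution, $m=\|y\|^2+a|z|_j^2$ satisfies
\begin{equation}\label{diss}
m'=-2ab|z|_j^2,\qquad m\le2E_j.
\end{equation}
If the solution is global and $|z(t)|_j\to0$, then $2E_j(t)-\|y(t)\|^2\to0$.
\end{lemma}

\begin{proof}
Pair the equations \eqref{yz} with $y$ and $aBz$ to get the identity. Since $az=\int g\,\eta^t\,ds$ and $\int g\,ds=a$, Jensen's inequality gives $m\le2E_j$. Finally,
\[
\eta^t(s)=z(t)-z(t-s)+b\int_{t-s}^tz(\tau)\,d\tau ,
\]
and $|z|_j$ is bounded on $\R$. The last claim follows by dominated convergence.
\end{proof}

Next we study the operators $L_+^0=\Delta^2+1-3Q^2$ and $L_-^0=\Delta^2+1-Q^2$ on real even functions on $\R^4$.

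\begin{lemma}\label{LQ}
On even functions, $L_+^0$ is injective, and $L_-^0$ is nonnegative with kernel $\R Q$. Set $\phi_0=Q$ and $\phi_1=-\frac14(2Q+x\cdot\nabla Q)$. There are even $\phi_2,\phi_3\in H^4$ with $(\phi_2,Q)=0$ such that
\begin{equation}\label{chain}
L_-^0\phi_0=0,\quad L_+^0\phi_1=\phi_0,\quad L_-^0\phi_2=\phi_1,\quad L_+^0\phi_3=\phi_2,\quad\sigma_0:=(\phi_1,\phi_2)>0.
\end{equation}
Moreover, for all real even $w_1,w_2\in H^2$,
\begin{multline}\label{coer}
(L_+^0w_1,w_1)+(L_-^0w_2,w_2)+C\big[(w_1,\phi_0)^2+(w_2,\phi_1)^2+(w_1,\phi_2)^2+(w_2,\phi_3)^2\big]\\
\ge c\big(\|w_1\|_{H^2}^2+\|w_2\|_{H^2}^2\big).
\end{multline}
\end{lemma}

\begin{proof}
The operator $K=(\Delta^2+1)^{-1/2}Q^2(\Delta^2+1)^{-1/2}$ is compact and nonnegative. It has the eigenvalue $1$, with radial eigenfunction $(\Delta^2+1)^{1/2}Q$. We claim that all its other eigenvalues on even functions, counted with multiplicity, are smaller than $1/3$.

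Testing \eqref{GN} with $e^{-|x|^2/2}$ gives $M_*\le48\pi^2$. Since $|\mathbb S^3|=2\pi^2$,
\begin{equation}\label{Qbd}
\int_0^\infty Q^2r^3dr\le24,\qquad\int_0^\infty Q^4r^3dr\le48.
\end{equation}
Restrict $K$ to the products of radial functions with one fixed spherical harmonic of degree $n-1$. The Hankel transform of order $n$ diagonalizes $\Delta$ there, so the trace of the restriction is
\[
\tau_n=\int_0^\infty Q^2G_n\,r^3dr,\qquad G_n(r)=\int_0^\infty\frac{J_n(kr)^2}{r^2}\frac{k\,dk}{k^4+1}=\int_0^\infty\frac{J_n(x)^2\,x\,dx}{x^4+r^4}.
\]
Even functions correspond to odd $n$. The Weber--Schafheitlin formula \cite[\S13.41]{Wat} gives, for $-n<\operatorname{Re}\omega<\frac12$,
\[
W_n(\omega):=\int_0^\infty J_n(x)^2x^{2\omega-1}dx=\frac{\Gamma(\frac12-\omega)\,\Gamma(n+\omega)}{2\sqrt\pi\,\Gamma(1-\omega)\,\Gamma(n+1-\omega)}.
\]

\smallskip\noindent\textbf{Case 1.} $n\ge3$. Here $G_n\le W_n(-1)=\frac1{4n(n^2-1)}\le\frac1{96}$, so $\tau_n\le\frac14$ by \eqref{Qbd}.

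\smallskip\noindent\textbf{Case 2.} $n=1$. We compare $G_1$ with $G_3$. For real $v$,
\[
\int_0^\infty G_n(r)\,r^{1+2iv}dr=\frac{\pi W_n(iv)}{4\cosh(\pi v/2)},\qquad|W_1(iv)|^2=\frac{\tanh\pi v}{4\pi v(1+v^2)},
\]
and $1-W_3(\omega)/W_1(\omega)=\frac{4-8\omega}{(2-\omega)(3-\omega)}$. Apply Plancherel's theorem for the Mellin transform, the identity $\tanh x/\cosh^2\frac x2=2(\tanh x-\tanh\frac x2)$, and partial fractions. This gives
\[
\int_0^\infty(G_1-G_3)^2r^3dr=\frac{-I_1+8I_2-7I_3}{8},\qquad I_k=\int_0^\infty\frac{\tanh\pi v-\tanh\frac{\pi v}2}{v(k^2+v^2)}\,dv.
\]
From $\tanh\pi v=\frac{2v}\pi\sum_{l\ge0}((l+\frac12)^2+v^2)^{-1}$ we get $I_k=k^{-2}[\psi(k+\frac12)-\psi(\frac{k+1}2)]$, where $\psi=\Gamma'/\Gamma$. Thus $I_1=2-2\log2$, $I_2=\frac16$, $I_3=\frac19(\frac{31}{15}-2\log2)$, and
\[
\int_0^\infty(G_1-G_3)^2r^3dr=\frac49\log2-\frac{307}{1080}<0.024.
\]
By \eqref{Qbd} and the Cauchy--Schwarz inequality,
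\[
\tau_1\le\tau_3+\sqrt{48\cdot0.024}<0.25+1.08<\tfrac43.
\]
Since $1$ is a radial eigenvalue, the claim follows.

\smallskip
The claim gives the assertions on the kernels. It also gives $(L_\pm^0w,w)\ge c\|w\|_{H^2}^2$ for even $w$ with $(w,Q^3)=0$. The identity $L_+^0\phi_1=Q$ follows by differentiating the equation of $\lambda^2Q(\lambda x)$ in $\lambda$. Since $(\phi_1,Q)=0$, the Fredholm alternative provides $\phi_2$ and $\phi_3$, and $\sigma_0=(L_-^0\phi_2,\phi_2)>0$.

Suppose that $(w,\phi_0)=(w,\phi_2)=0$. As $(\phi_1,Q^3)=-M_*/2\ne0$, we can choose $\alpha$ with $(w-\alpha\phi_1,Q^3)=0$. Then
\[
(L_+^0w,w)=(L_+^0(w-\alpha\phi_1),w-\alpha\phi_1)\ge c\|w-\alpha\phi_1\|_{H^2}^2,
\]
and $|\alpha|\sigma_0=|(w-\alpha\phi_1,\phi_2)|$. Hence $(L_+^0w,w)\ge c\|w\|_{H^2}^2$. In the same way $L_-^0$ is coercive on $\{(w,\phi_3)=0\}$, because $(Q,\phi_3)=\sigma_0\neq0$. These two facts imply \eqref{coer}.
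\end{proof}

In the rest of this section Assumption \ref{A2} holds and \emph{all functions of $x$ are even}. For complex $\nu$ with $|\nu|\ge1$, put
\[
\|u\|_\nu=\|(1+|\nu|^{-1}A)u\|,\qquad u\in X.
\]
This norm is uniformly equivalent to $\|u\|+|\nu|^{-1}\|u\|_{H^4}$. The bound $\|u\|_{L^\infty}^2\le C\|u\|\|u\|_{H^4}$, the product estimate in $H^4\cap L^\infty$, and the two bounds on $T$ give
\begin{equation}\label{alg}
\|u\|_{L^\infty}\le C|\nu|^{1/2}\|u\|_\nu,\qquad\|uv\|_\nu\le C|\nu|^{1/2}\|u\|_\nu\|v\|_\nu,\qquad\|Tu\|_\nu\le C\|u\|_\nu .
\end{equation}
A \emph{sector} is a set $\{|\nu|>\nu_0,\ |\arg\nu|<\delta_0\}$. We write $D=\nu\partial_\nu$. If $F$ is holomorphic and $\|F\|_\nu=O(|\nu|^k)$ in a sector, Cauchy's estimate gives the same bound for $DF$ in a smaller sector. We shall shrink the sector finitely many times without comment.

Fix an even $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $0$. For real $\nu$ and $\phi\in H^4(\R^4)$, put
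\[
\phi^{[\nu]}(x)=\chi(x)\,\nu^{1/2}\phi(\nu^{1/4}x).
\]
The next lemma constructs the standing waves on $\Omega$ and extends them to complex frequencies.

\begin{lemma}\label{LP}
In some sector there is a holomorphic map $\nu\mapsto P\in X$, real for real $\nu$, with $AP+\nu P=P^3$ and $\|P\|_\nu\le C$. It has the following properties, where
\[
L_+=1+\nu^{-1}(A-3P^2),\qquad L_-=1+\nu^{-1}(A-P^2).
\]
\begin{itemize}
\item[i.] $\|P-Q^{[\nu]}\|_\nu=O(\nu^{-1/2})$ for real $\nu$.
\item[ii.] $(P,P)=M_*+\frac12|Q|_1^2\nu^{-1/2}+O(|\nu|^{-1})$ and $(BP,P)=\nu^{j/2}\big(|Q|_j^2+O(|\nu|^{-1/2})\big)$.
\item[iii.] $L_+$ is invertible. For $r\in L^2$ there is a unique $w=:L_-^{-1}r$ with $(w,P)=0$ and $L_-w=r-\frac{(r,P)}{(P,P)}P$. Both inverses are holomorphic in $\nu$, and $\|L_\pm^{-1}r\|_\nu\le C\|r\|$.
\item[iv.] As $|\nu|\to\infty$,
\[
\mu:=(DP,P)=-\tfrac18|Q|_1^2\nu^{-1/2}+O(|\nu|^{-1}),\qquad\sigma:=(L_-^{-1}DP,DP)\to\sigma_0 .
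\]
\end{itemize}
\end{lemma}

\begin{proof}
Between the even subspaces of $\langle x\rangle^{-16}H^4(\R^4)$ and $\langle x\rangle^{-16}L^2(\R^4)$, the operator $L_+^0$ is an injective compact perturbation of the isomorphism $\Delta^2+1$. The implicit function theorem gives solutions $Q_h$ of
\[
\Delta^2Q_h-h\Delta Q_h+Q_h=Q_h^3,\qquad Q_0=Q,
\]
holomorphic in $h$ near $0$ with values in the first space. At $h=0$ we have $L_+^0\partial_hQ_h=\Delta Q$, so
\begin{equation}\label{slope}
\partial_h(Q_h,Q_h)\big|_{h=0}=2(\phi_1,\Delta Q)=\tfrac12|Q|_1^2 .
\end{equation}
For real $\nu$ let $h=\nu^{-1/2}$ and $\tilde P_\nu=Q_h^{[\nu]}$. The weight gives $\|\tilde P_\nu+\nu^{-1}(A\tilde P_\nu-\tilde P_\nu^3)\|=O(\nu^{-4})$.

Let $\tilde L$ be either $L_+$ or $L_-+(\cdot,P)P$, with $P$ replaced by $\tilde P_\nu$. We claim that $\|w\|\le C\|\tilde Lw\|$ for large $\nu$. Otherwise there are $\nu_k\to\infty$ and real $w_k$ with $\|w_k\|=1$ and $\tilde Lw_k\to0$. After rescaling and extension by zero, the $w_k$ are bounded in $H^2(\R^4)$. Any weak limit is an even element of the kernel of $L_+^0$, or of $L_-^0+(\cdot,Q)Q$, so it vanishes by Lemma \ref{LQ}. The terms of $(\tilde Lw_k,w_k)$ containing $\tilde P_{\nu_k}$ then tend to zero. Hence $(\tilde Lw_k,w_k)\ge1-o(1)$, a contradiction. Since $\tilde L$ is self-adjoint and $\nu^{-1}\tilde P_\nu^2$ is bounded, $\tilde L$ is invertible and $\|\tilde L^{-1}r\|_\nu\le C\|r\|$.

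Let $\nu_1$ be real and large, and let $|\nu/\nu_1-1|$ be smaller than a small fixed constant. By \eqref{alg} and the contraction principle, $AP+\nu P=P^3$ has a unique solution in a $\|\cdot\|_{\nu_1}$-ball of fixed small radius about $\tilde P_{\nu_1}$. This solution is holomorphic in $\nu$ and lies within $C(|\nu/\nu_1-1|+\nu_1^{-4})$ of the center. By uniqueness these local branches agree on overlaps and define $P$ in a sector. For real $\nu$ we obtain $\|P-\tilde P_\nu\|_\nu=O(\nu^{-4})$, and i.\ follows.

For $k=0,1,2$, the function
\[
\nu^{-k/2}((-\Delta)^kP,P)-((-\Delta)^kQ_h,Q_h),\qquad h=\nu^{-1/2},
\]
is bounded and holomorphic in the sector, and is $O(\nu^{-4})$ on the real axis. The two-constants theorem, applied in half-discs centered on that axis, shows that it is $O(|\nu|^{-2})$ in a smaller sector. With \eqref{slope} this proves ii., and the expansion of $\mu=\frac12D(P,P)$. The operators $L_+$ and $L_-+(\cdot,P)P$ are small perturbations of the operators $\tilde L$, and $L_-P=0$. This proves iii.

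For real $\nu\to\infty$ and every $\phi\in H^4(\R^4)$, i.\ gives
\begin{equation}\label{transfer}
\|L_\pm\phi^{[\nu]}-(L_\pm^0\phi)^{[\nu]}\|\to0 .
\end{equation}
Differentiating the equation of $P$ gives $L_+DP=-P$. By iii., \eqref{chain} and \eqref{transfer}, we get $DP=-\phi_1^{[\nu]}+o(1)$ and $L_-^{-1}DP=-\phi_2^{[\nu]}+o(1)$. So $\sigma\to\sigma_0$ on the real axis, and in a smaller sector by the two-constants theorem.
\end{proof}

From now on the complex structure of \eqref{uz} must be kept apart from that of $\nu$. We identify a complex function with the pair of its real and imaginary parts. Multiplication by $i$ becomes $\J(w_1,w_2)=(-w_2,w_1)$, and $|Y|^2$ becomes $Y\cdot Y=Y_1^2+Y_2^2$. For nonreal $\nu$ the two components are allowed to be complex. We extend $(\cdot,\cdot)$ and $\|\cdot\|_\nu$ to vectors, and put $\cX=X^2\times X^2$. For $v=(w,\zeta)\in\cX$ let
\[
\cM_\nu v=\big((-L_-w_2,\,L_+w_1),\ \J\zeta-w\big).
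\]

\begin{lemma}\label{Lgrowth}
For every $\gamma>0$ there are $C_\gamma$ and $\nu_\gamma$ such that
\[
\|e^{-\tau\cM_\nu}v\|_\nu\le C_\gamma e^{\gamma|\tau|}\|v\|_\nu\qquad\text{for all real }\nu\ge\nu_\gamma,\ \tau\in\R\text{ and real }v\in\cX.
\]
\end{lemma}

\begin{proof}
Let $\gamma\le1$. By Duhamel's formula for $\zeta'=-\J\zeta+w$, it is enough to treat $w_1'=L_-w_2$, $w_2'=-L_+w_1$. Write $\|w\|_{\nu,k}=\|(1+A/\nu)^kw\|$. The generator of this system is $-\J(1+A/\nu)$ plus a multiplication operator. By \eqref{alg} and interpolation, the latter is uniformly bounded for $\|\cdot\|_{\nu,k}$, $0\le k\le1$.

Put $\alpha_k=(w_1,\phi_k^{[\nu]})$ for $k=0,2$, and $\alpha_k=(w_2,\phi_k^{[\nu]})$ for $k=1,3$. By \eqref{chain} and \eqref{transfer}, as $\nu\to\infty$,
\[
|\alpha_0'|\le o(1)\|w\|,\qquad|\alpha_k'|\le|\alpha_{k-1}|+o(1)\|w\|\quad(k=1,2,3).
\]
Rescale $w$ and extend it by zero. Then \eqref{coer} shows that, for a fixed large $C_1$ and all large $\nu$,
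\[
\mathcal E:=(L_+w_1,w_1)+(L_-w_2,w_2)+C_1\sum_{k=0}^3\gamma^{2k-6}\alpha_k^2\ \ge\ c\|w\|_{\nu,1/2}^2+\sum_{k=0}^3\gamma^{2k-6}\alpha_k^2 .
\]
The sum of the first two terms of $\mathcal E$ is conserved. Since $\gamma^{2k-6}=\gamma\cdot\gamma^{k-3}\gamma^{k-4}$, we get $|\mathcal E'|\le C\gamma\mathcal E$ for $\nu\ge\nu_\gamma$, with $C$ independent of $\gamma$. After renaming $\gamma$, this is the desired bound in the norm $\|\cdot\|_{\nu,1/2}$. It then holds in the graph norm of the generator, which is uniformly equivalent to $\|\cdot\|_{\nu,3/2}$. Interpolation gives it in $\|\cdot\|_{\nu,1}=\|\cdot\|_\nu$.
\end{proof}

We now look for solutions of \eqref{uz} of the form
\begin{equation}\label{ansatz}
u=e^{\theta\J}U(\nu),\qquad z=\nu^{-1}e^{\theta\J}Z(\nu),\qquad\dot\theta=\nu,\qquad\dot\nu=\varepsilon(\nu)\,\nu^2 .
\end{equation}
Put $V=(U,Z)$, $Y=U+a\nu^{-1}\J TZ$ and $\cD V=(DU,(D-1)Z)$. The system becomes $\cF(V,\varepsilon)=0$, where
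\[
\cF(V,\varepsilon)=\varepsilon\cD V+\begin{pmatrix}\J\big(U+\nu^{-1}AU-\nu^{-1}(Y\cdot Y)Y\big)+a\nu^{-1}\J T(Y-b\nu^{-1}Z)\\ \J Z-Y+b\nu^{-1}Z\end{pmatrix}.
\]
Let $V_\sharp=\big((P,0),-\J(P,0)\big)$. The equation of $P$ gives
\[
\cF(V,\varepsilon)=\varepsilon\cD V+\cM_\nu(V-V_\sharp)+\cR(V-V_\sharp),
\]
where $\cR$ contains no unbounded operator. By \eqref{alg} it is a polynomial map of $\cX$ into itself, holomorphic in $\nu$, and
\begin{equation}\label{Rbd}
\|\cR(0)\|_\nu\le C|\nu|^{-1},\qquad\|\cR'(v)\|\le C(|\nu|^{-1}+\|v\|_\nu)\quad\text{if }\|v\|_\nu\le1 .
\end{equation}
The effect of an increment $(v,e)$ is
\begin{equation}\label{incr}
\begin{split}
\cF(V+v,\varepsilon+e)-\cF(V,\varepsilon)={}&\cM_\nu v+e\cD V_\sharp+(\varepsilon+e)\cD v+e\cD(V-V_\sharp)\\
&+\cR(V-V_\sharp+v)-\cR(V-V_\sharp).
\end{split}
\end{equation}

For $r=((r_1,r_2),r_Z)\in\cX$ define
\[
\ell(r)=(r_1,P),\qquad\cG r=\big(w,-\J(r_Z+w)\big),\quad\text{where }w=(L_+^{-1}r_2,-L_-^{-1}r_1).
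\]
Let $p_*=\big((P/(P,P),0),0\big)$ and $p_k=(-\cG)^k\cD V_\sharp$ for $0\le k\le3$. All these objects are holomorphic and bounded for $\|\cdot\|_\nu$, and
\begin{equation}\label{Gid}
\cM_\nu\cG r=r-\ell(r)p_*,\qquad\cM_\nu p_{k+1}=-p_k+\ell(p_k)p_* .
\end{equation}
The $w$-components of $p_0,p_1,p_2$ are $(DP,0)$, $(0,L_-^{-1}DP)$ and $(-L_+^{-1}L_-^{-1}DP,0)$. Since $L_+^{-1}P=-DP$,
\begin{equation}\label{ellp}
\ell(p_0)=\mu,\qquad\ell(p_1)=0,\qquad\ell(p_2)=\sigma .
\end{equation}
Finally, set
\[
q=\frac{5-j}2\in\Big[\frac32,\frac52\Big],\qquad\beta=8ab\,\frac{|Q|_j^2}{|Q|_1^2},\qquad\varepsilon_\sharp=\beta\nu^{-q}.
\]
For elements of $\cX$, the symbol $O(\cdot)$ refers to $\|\cdot\|_\nu$. Everything constructed below is real for real $\nu$. We first solve $\cF=0$ up to a power of $\nu$.

\begin{lemma}\label{Lpoly}
In some sector there is a holomorphic pair $(V,\varepsilon)$ with $\cF(V,\varepsilon)=O(|\nu|^{-8})$ and
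\begin{equation}\label{close}
\|V-V_\sharp\|_\nu+\|\cD(V-V_\sharp)\|_\nu\le C_0|\nu|^{-1},\qquad|\varepsilon/\varepsilon_\sharp-1|\le C_0|\nu|^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given $(V,\varepsilon)$, put $r=-\cF(V,\varepsilon)$ and take the increment
\[
e=\ell(r)/\mu,\qquad v=\cG r+ep_1 .
\]
By \eqref{Gid} and \eqref{ellp}, $\cM_\nu v+ep_0=r$.

Start from $(V_\sharp,0)$. There $Y_2=0$, so $r_1=ab\nu^{-2}TP$ and $\ell(r)=O(|\nu|^{-2})$. Hence $e$ and $v$ are $O(|\nu|^{-1})$. By \eqref{Rbd} and \eqref{incr}, the new value of $\cF$ is $O(|\nu|^{-2})$. Suppose next that $V-V_\sharp$ and $\varepsilon$ are $O(|\nu|^{-1})$, and that $r=O(|\nu|^{-k})$ with $k\ge2$. Then $e$ and $v$ are $O(|\nu|^{1/2-k})$, and the new value of $\cF$ is $O(|\nu|^{-1/2-k})$. After finitely many steps $\cF=O(|\nu|^{-8})$, and the first bound in \eqref{close} holds.

It remains to identify $\varepsilon$. Add $a\nu^{-1}\J T$ times the second component of $\cF$ to the first. This gives
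\[
\varepsilon DY+\J\big(Y+\nu^{-1}AY-\nu^{-1}(Y\cdot Y)Y\big)+a\nu^{-2}BZ=O(|\nu|^{-8}).
\]
Pair this with $Y$, pair the second component of $\cF$ with $a\nu^{-2}BZ$, and add. We obtain the analogue of \eqref{diss}:
\[
\varepsilon\,D\big[(Y,Y)+a\nu^{-2}(BZ,Z)\big]=-2ab\nu^{-3}(BZ,Z)+O(|\nu|^{-8}).
\]
The bracket equals $(P,P)+O(|\nu|^{-1})$, so its image under $D$ is $2\mu+O(|\nu|^{-1})$. Also $(BZ,Z)=(BP,P)+O(|\nu|^{j/2-1})$. Parts ii.\ and iv.\ of Lemma \ref{LP} now give the second bound in \eqref{close}.
\end{proof}

Introduce the variable $\xi=\nu^q/(q\beta)$, so that $\partial_\xi=\varepsilon_\sharp D$. The next lemma is the main step of the construction.

\begin{lemma}\label{Lexp}
For large real $\xi$ there is a smooth real pair $(V^*,\varepsilon^*)$ that satisfies \eqref{close} with a larger constant, and there is $c>0$ such that, for every $n\ge0$,
\[
\|\partial_\xi^n\cF(V^*,\varepsilon^*)\|_\nu\le C_ne^{-c\xi},\qquad\|\partial_\xi^nV^*\|_\nu+|\partial_\xi^n(\varepsilon^*/\varepsilon_\sharp)|\le C_n .
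\]
\end{lemma}

\begin{proof}
Primes denote $\partial_\xi$. Fix $\delta_1\in(0,\pi/8)$ so that all the previous estimates hold for large $|\xi|$ with $|\arg\xi|<2\delta_1$. For $d\ge2$ and a large $\xi_0\ge2d$, both to be chosen, put
\[
\xi_k=\xi_0+kd,\qquad\Sigma_k=\{\xi_k+\rho e^{i\varphi}:\ \rho\ge0,\ |\varphi|\le\delta_1\}.
\]
The disc of radius $d\sin\delta_1$ about any point of $\Sigma_{k+1}$ lies in $\Sigma_k$. In Steps 1 to 3, constants do not depend on $k$, $d$ or $\xi_0$.

We construct holomorphic pairs $(V^k,\varepsilon^k)$ on $\Sigma_k$ that satisfy \eqref{close} with constant $C_0+1$, and
\begin{equation}\label{ind}
\|\cF(V^k,\varepsilon^k)\|_\nu\le\rho_k:=2^{-k}|\xi|^{-3}.
\end{equation}
Since $3q<8$, Lemma \ref{Lpoly} gives $(V^0,\varepsilon^0)$ if $\xi_0$ is large. Suppose that $(V^k,\varepsilon^k)$ is known, and put $r=-\cF(V^k,\varepsilon^k)$.

\smallskip\noindent\textbf{Step 1.} \emph{The hyperbolic pair.} Let $\kappa=(-\mu/\sigma)^{1/2}$. By Lemma \ref{LP}, $\kappa=\kappa_0\nu^{-1/4}(1+o(1))$ with $\kappa_0>0$, and $\kappa'/\kappa=O(1/|\xi|)$. In particular $\operatorname{Re}(\kappa e^{i\varphi})\ge|\kappa|/2$ on $\Sigma_0$ for $|\varphi|\le\delta_1$. With $F=\ell(r)/\sigma$, define on $\Sigma_k$
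\[
F_-(\xi)=\int_{\xi_k}^\xi\exp\Big(-\int_\tau^\xi\kappa\Big)F(\tau)\,d\tau,\qquad F_+(\xi)=\int_\xi^{\xi+\infty}\exp\Big(-\int_\xi^\tau\kappa\Big)F(\tau)\,d\tau,
\]
along a segment and a horizontal half-line. On these paths the logarithmic derivative of $\rho_k/|\kappa|$ is $O(1/|\xi|)$, which is less than $|\kappa|/4$ for large $\xi_0$. Therefore $|F_\pm|\le C\rho_k/|\kappa|$. Put
\[
e_0=-\frac{F_-+F_+}{2\kappa},\qquad e_1=\frac{F_--F_+}2,\qquad e_2=\kappa^2e_0+F .
\]
From $F_-'=F-\kappa F_-$ and $F_+'=-F+\kappa F_+$ we obtain
\begin{equation}\label{ode}
e_0'=e_1-\frac{\kappa'}\kappa e_0,\qquad e_1'=e_2,\qquad\mu e_0+\sigma e_2=\ell(r).
\end{equation}
Moreover $|e_0|\le C|\nu|^{1/2}\rho_k$, $|e_1|\le C|\nu|^{1/4}\rho_k$ and $|e_2|\le C\rho_k$.

\smallskip\noindent\textbf{Step 2.} \emph{The increment.} Take
\[
e^k=e_0,\qquad v^k=e_0p_1+e_1p_2+\tilde v,\qquad\tilde v=e_2p_3+\cG r .
\]
By \eqref{Gid}, \eqref{ellp} and the last identity in \eqref{ode},
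\begin{equation}\label{Mv}
\cM_\nu v^k+e^kp_0=r-e_1p_1-e_2p_2 .
\end{equation}
On $\Sigma_k$ we have $\tilde v=O(\rho_k)$, with no loss of a power of $\nu$. Cauchy's estimate gives $\tilde v'=O(\rho_k/d)$ on $\Sigma_{k+1}$. Also $p_1'$ and $p_2'$ are $O(1/|\xi|)$, and $|\xi|\ge c|\nu|^{3/2}$. The first two identities in \eqref{ode} then give, on $\Sigma_{k+1}$,
\begin{equation}\label{vprime}
(v^k)'=e_1p_1+e_2p_2+O\big((d^{-1}+|\nu|^{-1})\rho_k\big).
\end{equation}
In particular $v^k=O(|\nu|^{1/2}\rho_k)$ and $(v^k)'=O(|\nu|^{1/4}\rho_k)$ there, so
\begin{equation}\label{small}
\|v^k\|_\nu+\|\cD v^k\|_\nu+|e^k/\varepsilon_\sharp|\le C|\xi||\nu|^{1/2}\rho_k\le C2^{-k}|\nu|^{-2}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{The new error.} Put $(V^{k+1},\varepsilon^{k+1})=(V^k+v^k,\varepsilon^k+e^k)$. Summing \eqref{small} over the steps taken so far shows that \eqref{close} holds with constant $C_0+1$ if $\xi_0$ is large. By \eqref{Rbd}, \eqref{close} and \eqref{small}, each of
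\[
(\varepsilon^k+e^k)\cD v^k-(v^k)',\qquad e^k\cD(V^k-V_\sharp),\qquad\cR(V^{k+1}-V_\sharp)-\cR(V^k-V_\sharp)
\]
is $O(|\nu|^{-1/4}\rho_k)$. Inserting \eqref{Mv} and \eqref{vprime} in \eqref{incr}, we find
\[
\|\cF(V^{k+1},\varepsilon^{k+1})\|_\nu\le C(d^{-1}+|\nu|^{-1/4})\rho_k\qquad\text{on }\Sigma_{k+1}.
\]
Choose $d$, and then $\xi_0$, so that the right-hand side is at most $\rho_k/2$. This closes the induction.

\smallskip\noindent\textbf{Step 4.} \emph{Gluing.} Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For real $\xi\ge\xi_2$ set
\[
(V^*,\varepsilon^*)=(V^0,\varepsilon^0)+\sum_{k\ge0}\chi_0(\xi-\xi_{k+2})\,(v^k,e^k).
\]
On $[\xi_{k+2},\xi_{k+3}]$ this equals $(V^k,\varepsilon^k)+\chi_0(\xi-\xi_{k+2})(v^k,e^k)$. By \eqref{ind}, \eqref{Mv} and \eqref{small}, the holomorphic functions $\cF(V^k,\varepsilon^k)$, $v^k$, $\cM_\nu v^k$ and $e^k/\varepsilon_\sharp$ are $O(2^{-k})$ on $\Sigma_{k+1}$. By Cauchy's estimate, so is each of their derivatives on this interval. The lemma follows from \eqref{incr}, since $k\ge(\xi-\xi_0)/d-3$ there.
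\end{proof}

\section{Proof of Theorem \ref{main}}\label{S3}

\subsection*{a) Stabilization up to the threshold}
By Lemma \ref{Lmass}, $m(0)\le M_*$. If $m$ is constant on an interval, then $z=0$ and $y=z_t+bz=0$ there, so $m=0$. After a small shift of time we may thus assume that $m(0)<M_*$. By \eqref{diss}, $\|y\|$ and $|z|_j$ are bounded and
\begin{equation}\label{L2z}
\int_0^{t_{\max}}|z|_j^2\,dt<\infty .
\end{equation}
By \eqref{GN},
\[
H:=\tfrac12\langle Ay,y\rangle-\tfrac14\|y\|_{L^4}^4\ge\tfrac12\big(1-m(0)/M_*\big)\langle Ay,y\rangle .
\]
Let $I=\langle iBz,y\rangle$. From \eqref{yz} we get $H'=a\langle iBz,y_t\rangle$ and $I'=\langle iBz,y_t\rangle-bI$. Hence
\[
(H-aI)'=abI .
\]
Put $N(t)=1+\sup_{[0,t]}\langle Ay,y\rangle$. Then $|I|\le|z|_j|y|_j\le C|z|_jN^{j/4}$. Integrating and using \eqref{L2z}, we obtain $N(t)\le C(1+\sqrt t\,)N(t)^{j/4}$, that is,
\begin{equation}\label{Nbd}
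N(t)\le C(1+t)^{2/(4-j)} .
\end{equation}
By Theorem \ref{lwp}, the solution is global.

Suppose that $m(t)\to m_\infty>0$. For large $t$, let $\Lambda=C_2t^{2/(4-j)}$, and let $\Pi$ be the spectral projector of $A$ on $[0,\Lambda]$. If $C_2$ is large, \eqref{Nbd} gives $\|(1-\Pi)y\|^2\le m_\infty/2$ on $[t,2t]$. With \eqref{L2z}, this yields
\begin{equation}\label{lower}
\int_t^{2t}\|\Pi y\|^2\,d\tau\ge\frac{m_\infty t}2-C .
\end{equation}
On that interval,
\[
\langle\Pi z,y\rangle'=\|\Pi y\|^2+\langle\Pi z,-by-iAy+i|y|^2y-aBz\rangle .
\]
We have $|\Pi z|_j\le C|z|_j$, $\|\Pi z\|_{H^2}\le C\Lambda^{1/2-j/4}|z|_j$ and $\|\Pi z\|_{H^4}\le C\Lambda^{1-j/4}|z|_j$. Inequality \eqref{BG} with $R=\Lambda^{1/4}$ gives
\[
\|\Pi z\|_{L^\infty}\le C\Lambda^{1/2-j/4}(\log\Lambda)^{1/2}|z|_j .
\]
Also $\|y\|_{L^3}^3\le\|y\|\|y\|_{L^4}^2\le C\Lambda^{1/2}$. Since $\Lambda^{1-j/4}=C\sqrt t$, we get
\[
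\int_t^{2t}\|\Pi y\|^2d\tau\le C+C(t\log t)^{1/2}\int_t^{2t}|z|_j\,d\tau\le C+Ct\Big(\log t\int_t^{2t}|z|_j^2\,d\tau\Big)^{1/2}.
\]
By \eqref{lower}, $\int_t^{2t}|z|_j^2\,d\tau\ge c/\log t$ for all large $t$. Summing over $t=2^k$ contradicts \eqref{L2z}. Thus $m(t)\to0$, and $E_j(t)\to0$ by Lemma \ref{Lmass}.

\subsection*{b) A global solution that does not decay}
Let $(V^*,\varepsilon^*)$ be given by Lemma \ref{Lexp}. Solve $\dot\nu=\varepsilon^*\nu^2$, $\dot\theta=\nu$ with $\nu(0)$ large. By \eqref{close}, $\dot\nu=\beta\nu^{2-q}(1+O(\nu^{-1/2}))$. Since $q>1$, the function $\nu$ is global and increasing, and $\nu^{q-1}\sim(q-1)\beta t$. With $\lambda=\nu^{1/4}$, this is \eqref{rate}.

Since $\dot\xi=\nu\varepsilon^*/\varepsilon_\sharp$, we have $\xi\sim\theta$, and every time derivative of $\nu$ and $V^*$ grows at most polynomially. Hence there is $c_1>0$ such that $r^*=\cF(V^*,\varepsilon^*)$ satisfies
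\begin{equation}\label{rstar}
\|\partial_t^nr^*\|_\nu\le C_ne^{-2c_1\theta},\qquad n\ge0 .
\end{equation}
In \eqref{ansatz}, replace $(U,Z)$ by $V^*+v(t)$, where $v=(w,\zeta)$ is real. Then \eqref{uz} is equivalent to
\begin{equation}\label{veq}
\partial_tv+\nu\cM_\nu v=\nu\big(\cH(t,v)-r^*\big),
\end{equation}
with
\[
\cH(t,v)=\varepsilon^*(0,\zeta)-\cR(V^*-V_\sharp+v)+\cR(V^*-V_\sharp).
\]
We have $\cH(t,0)=0$. By \eqref{Rbd} and \eqref{close}, $\|\partial_v\cH\|\le C/\nu$ for $\|v\|_\nu\le1/\nu$.

\smallskip\noindent\textbf{Step 1.} \emph{The linear flow.} The operator $\nu\cM_\nu$ is the sum of $v\mapsto(\J Aw,0)$, which does not depend on time, and of a bounded operator on $\cX$. By \eqref{alg}, the $\nu$-derivative of the latter has norm $O(1)$. Let $\mathcal U(t,t')$ be the evolution family of $\partial_tv+\nu\cM_\nu v=0$.

Apply Lemma \ref{Lgrowth} with $\gamma=c_1/4$, and fix $\Theta$ with $2C_\gamma\le e^{\gamma\Theta}$. Consider an interval $[t,t']$ on which $\theta$ increases by at most $\Theta$. Since $\dot\nu/\nu=\varepsilon^*\dot\theta$, the frequency and the norms $\|\cdot\|_\nu$ vary on it by a factor $1+o(1)$ as $t\to\infty$. By Duhamel's formula and Gronwall's lemma, $\mathcal U(t,t')$ differs by $o(1)$ from the flow with coefficients frozen at time $t$. For large $t$ its norm is thus at most $2C_\gamma e^{\gamma\Theta}\le e^{2\gamma\Theta}$. Concatenating such intervals, we get, for $t_0$ large,
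\begin{equation}\label{prop}
\|\mathcal U(t,t')v\|_{\nu(t)}\le Ce^{c_1(\theta(t')-\theta(t))/2}\|v\|_{\nu(t')},\qquad t_0\le t\le t'.
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{Integration from infinity.} For $k\in[\frac34c_1,c_1]$, let $\mathcal Y_k$ be the space of continuous $v:[t_0,\infty)\to\cX$ with finite norm $\sup e^{k\theta}\|v\|_\nu$. By \eqref{prop} and $\nu\,dt=d\theta$, the operator
\[
\mathcal SF(t)=-\int_t^\infty\mathcal U(t,t')F(t')\,\nu(t')\,dt'
\]
is bounded on $\mathcal Y_k$, uniformly in $k$ and in large $t_0$. Again by \eqref{prop}, $\mathcal SF$ is the only solution of $\partial_tv+\nu\cM_\nu v=\nu F$ in $\mathcal Y_k$. If $t_0$ is large, \eqref{rstar} and the bound on $\partial_v\cH$ show that $v\mapsto\mathcal S(\cH(\cdot,v)-r^*)$ is a contraction of the unit ball of $\mathcal Y_{c_1}$. Its fixed point solves \eqref{veq}. This gives a solution $(y,z)$ of \eqref{yz} on $[t_0,\infty)$, continuous with values in $X\times X$.

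\smallskip\noindent\textbf{Step 3.} \emph{Regularity in time.} For $0<\tau\le1$, the quotient $v^\tau=(v(\cdot+\tau)-v)/\tau$ belongs to $\mathcal Y_{c_1}$. Because the unbounded part of \eqref{veq} does not depend on time,
\[
v^\tau=\mathcal S(\cH^\tau v^\tau+F^\tau).
\]
Here $\cH^\tau(t)$ is the average of $\partial_v\cH(t,\cdot)$ between $v(t)$ and $v(t+\tau)$. It has norm $O(1/\nu)$ and converges uniformly as $\tau\to0$. The term $F^\tau$ collects the difference quotients of $r^*$ and of the coefficients. It is $O(t^Ce^{-c_1\theta})$ uniformly in $\tau$ and converges locally uniformly. So $F^\tau$, and with it $v^\tau=(1-\mathcal S\cH^\tau)^{-1}\mathcal SF^\tau$, converges in $\mathcal Y_k$ for every $k\in[\frac34c_1,c_1)$.

Thus $v$ is $C^1$ with values in $\cX$, and $\partial_tv$ belongs to these spaces. Each further derivative solves an equation with the same linear part, whose source involves only lower derivatives. The argument can therefore be repeated with the same $t_0$, and $y,z\in C^\infty([t_0,\infty);X)$.

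\smallskip\noindent\textbf{Step 4.} \emph{The history.} Let $t_1=t_0+1$. Take $\chi_0$ as in Lemma \ref{Lexp}, and $\chi_1\in C_c^\infty((t_0,t_1))$ with $\int e^{-b(t_1-t)}\chi_1(t)\,dt=1$. Define on $\R$
\[
\tilde y(t)=\chi_0(t-t_0)y(t)+\chi_1(t)\Big(z(t_1)-\int_{t_0}^{t_1}e^{-b(t_1-\tau)}\chi_0(\tau-t_0)y(\tau)\,d\tau\Big),
\]
with $\tilde y=0$ for $t\le t_0$. Then $\tilde y\in C^\infty(\R;X)$, and $\tilde y=y$ for $t\ge t_1$. The function $\int_0^\infty e^{-bs}\tilde y(t-s)\,ds$ agrees with $z$ at $t_1$ and solves the same equation afterwards, so it equals $z$ for $t\ge t_1$. For every $t_2\ge t_1$, therefore, $\tilde y(t_2+\cdot)$ is a global solution of \eqref{sys} with compactly supported history.

\smallskip\noindent\textbf{Step 5.} \emph{Asymptotics.} By \eqref{alg}, \eqref{close} and Step 2,
\[
\|y-e^{i\theta}P\|_\nu+\|z\|_\nu\le C/\nu .
\]
Part i.\ of Lemma \ref{LP} and the decay of $Q$ give \eqref{profile}, and hence $\|y(t)\|^2\to M_*$. Also $|z|_j\le C\nu^{j/4-1}\to0$. By Lemma \ref{Lmass}, $E_j(t)\to M_*/2$. Choosing $t_2$ large, we obtain $E_j(0)<M_*/2+\delta$. The shift does not affect \eqref{rate}. \qed

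\appendix
\section{Well-posedness via semigroup theory}\label{App}

We use an inequality of Brezis--Gallouet type \cite{BG}: for $w\in H^4(\Omega)$ and $R\ge2$,
\begin{equation}\label{BG}
\|w\|_{L^\infty}\le C(\log R)^{1/2}\|w\|_{H^2}+CR^{-2}\|w\|_{H^4}.
\end{equation}
To prove it, extend $w$ to $\R^4$, split its Fourier integral at frequency $R$, and apply the Cauchy--Schwarz inequality to each part.

\begin{theorem}\label{lwp}
Under Assumption \ref{A1}, every bounded continuous history $y_0:\R_+\to X$ gives a unique maximal strong solution of \eqref{sys}, defined on $[0,t_{\max})$. If $t_{\max}<\infty$, then $\|y(t)\|_{H^2}$ is unbounded on $[0,t_{\max})$.
\end{theorem}

\begin{proof}
The history determines $(u(0),z(0))\in X\times X$, and \eqref{sys} is equivalent to \eqref{uz}. The operator $A$ is positive and self-adjoint, so $e^{-itA}$ is a unitary group on $X=D(A)$. Since $X$ is an algebra and $T$ is bounded on it, the other terms of \eqref{uz} are Lipschitz on bounded subsets of $X\times X$. The contraction principle gives a unique maximal solution in $C([0,t_{\max});X\times X)$. It is $C^1$ with values in $L^2\times X$, and $\Xi=2+\|Au\|+\|Az\|$ is unbounded if $t_{\max}<\infty$.

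Suppose that $\|y\|_{H^2}$ stays bounded. Then \eqref{BG} with $R=\Xi$ gives
\[
\||y|^2y\|_{H^4}\le C\|y\|_{L^\infty}^2\|y\|_{H^4}\le C\,\Xi\log\Xi .
\]
By Duhamel's formula, $\Xi(t)\le\Xi(0)+C\int_0^t\Xi\log\Xi\,d\tau$. So $\Xi$ is bounded on bounded intervals, and $t_{\max}=\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCGJ} D. Bonheure, J.-B. Casteras, T. Gou and L. Jeanjean, \emph{Normalized solutions to the mixed dispersion nonlinear Schr\"odinger equation in the mass critical and supercritical regime}, Trans. Amer. Math. Soc. 372 (2019), 2167--2212.
\bibitem{BL} T. Boulenger and E. Lenzmann, \emph{Blowup for biharmonic NLS}, Ann. Sci. \'Ec. Norm. Sup\'er. 50 (2017), 503--544.
\bibitem{BG} H. Brezis and T. Gallouet, \emph{Nonlinear Schr\"odinger evolution equations}, Nonlinear Anal. 4 (1980), 677--681.
\bibitem{BGT} N. Burq, P. G\'erard and N. Tzvetkov, \emph{Two singular dynamics of the nonlinear Schr\"odinger equation on a plane domain}, Geom. Funct. Anal. 13 (2003), 1--19.
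\bibitem{CJG} R. A. Capistrano-Filho, I. M. de Jesus and V. H. Gonzalez Martinez, \emph{Infinite memory effects on the stabilization of a biharmonic Schr\"odinger equation}, Electron. J. Qual. Theory Differ. Equ. (2023), No. 39; arXiv:2301.10310.
\bibitem{CDGS} M. M. Cavalcanti, V. N. Domingos Cavalcanti, A. Guesmia and M. Sep\'ulveda, \emph{Well-posedness and stability for Schr\"odinger equations with infinite memory}, Appl. Math. Optim. 85 (2022), Article 20.
\bibitem{Daf} C. M. Dafermos, \emph{Asymptotic stability in viscoelasticity}, Arch. Rational Mech. Anal. 37 (1970), 297--308.
\bibitem{Dar} M. Darwich, \emph{Blowup for the damped $L^2$-critical nonlinear Schr\"odinger equation}, arXiv:1101.2763.
\bibitem{FIP} G. Fibich, B. Ilan and G. Papanicolaou, \emph{Self-focusing with fourth-order dispersion}, SIAM J. Appl. Math. 62 (2002), 1437--1462.
\bibitem{FP} G. Fibich and G. Papanicolaou, \emph{Self-focusing in the perturbed and unperturbed nonlinear Schr\"odinger equation in critical dimension}, SIAM J. Appl. Math. 60 (1999), 183--240.
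\bibitem{GL} V. Gelfreich and L. Lerman, \emph{Almost invariant elliptic manifold in a singularly perturbed Hamiltonian system}, Nonlinearity 15 (2002), 447--457.
\bibitem{K} V. I. Karpman, \emph{Stabilization of soliton instabilities by higher-order dispersion: fourth-order nonlinear Schr\"odinger-type equations}, Phys. Rev. E 53 (1996), R1336--R1339.
\bibitem{KS} V. I. Karpman and A. G. Shagalov, \emph{Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion}, Phys. D 144 (2000), 194--210.
\bibitem{M} F. Merle, \emph{Construction of solutions with exactly $k$ blow-up points for the Schr\"odinger equation with critical nonlinearity}, Comm. Math. Phys. 129 (1990), 223--240.
\bibitem{N} A. I. Neishtadt, \emph{The separation of motions in systems with rapidly rotating phase}, J. Appl. Math. Mech. 48 (1984), 133--139.
\bibitem{S} J. Schwinger, \emph{On the bound states of a given potential}, Proc. Nat. Acad. Sci. U.S.A. 47 (1961), 122--129.
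\bibitem{Wat} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{W} M. I. Weinstein, \emph{Modulational stability of ground states of nonlinear Schr\"odinger equations}, SIAM J. Math. Anal. 16 (1985), 472--491.
\bibitem{P} \emph{Uniqueness, nondegeneracy and sharp radial coercivity for mixed-dispersion Schr\"odinger equations}, preprint, arXiv:2612.38499 (2026).
\end{thebibliography}
\end{document}
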